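\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dF}{\mathrm{D}_{\Phi}}
\newcommand{\dS}{\mathrm{D}_{*}}
\newcommand{\emp}{\bar\mu^n}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\begin{document}

\title{Closed-loop Nash equilibria are approximate mean-field equilibria:\\ rates for nondegenerate games without monotonicity}
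\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$-player stochastic differential games in $\RR^d$ whose coefficients are bounded, Lipschitz in the state, and Lipschitz in the empirical measure for an integral probability metric. The players have independent unit noises, a compact convex action set, and a cost that is strongly convex in the action. We assume no monotonicity, no uniqueness of equilibria and no regularity of strategies. Suppose that the test functions of the metric are Lipschitz and have Rademacher complexity of order $n^{-\kappa}$. We prove that the empirical measure flow of every closed-loop $\varepsilon$-Nash equilibrium is a fixed point of the mean-field best-response map, up to a mean-square error $O(\varepsilon+d^5n^{-2\kappa+\eta})$ for any $\eta>0$. Conversely, every mean-field equilibrium, possibly driven by a public signal, gives an $O(d^5n^{-2\kappa+\eta})$-Nash equilibrium. For the dimension-free metrics of Han, Hu and Long we have $2\kappa=1$, so neither direction suffers from the curse of dimensionality. For the $1$-Wasserstein metric with $d\ge3$ we have $2\kappa=2/d$. In both cases the exponent is optimal.
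\end{abstract}

\section{Introduction}

A mean-field game \cite{LL,HMC} replaces a game with many players by the problem of one player who takes the population as given. Two statements justify this replacement. A mean-field equilibrium should give an approximate Nash equilibrium, and a Nash equilibrium should give an approximate mean-field equilibrium. The second statement is hardest for closed-loop strategies, because all players observe a deviation and may react to it.

The known results on the closed-loop problem are of two kinds. Rates have been obtained from a classical solution of the master equation \cite{CDLL,DLR,AL}, or from monotonicity and related structural conditions \cite{CJR,PT}. Without such conditions the limit may be random. Lacker \cite{La} proved that every limit point is a \emph{weak} mean-field equilibrium, and this was extended in \cite{LLF,Dj}. Those proofs use compactness and give no rate. For the cooperative control problem, Munoz \cite{Mu} recently found the optimal rate for Wasserstein-Lipschitz costs, with no uniqueness assumption. We know of no rate for games in comparable generality, even in a fixed dimension.

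In high dimensions there is a second difficulty: empirical measures converge in the Wasserstein metric only at the rate $n^{-1/d}$ \cite{Du}. Han, Hu and Long \cite{HHL} proposed to avoid this curse of dimensionality (CoD) by using integral probability metrics
\[
\dF(\mu,\mu')=\sup_{f\in\Phi}\Bigl|\int f\ud(\mu-\mu')\Bigr|
\]
whose test class $\Phi$ has Rademacher complexity $O(n^{-1/2})$. For the convex games of \cite{CD} with $\dF$-Lipschitz coefficients, they showed that mean-field strategies form an $O(n^{-1/2})$-Nash equilibrium. They left the mean-field limit of the $n$-player equilibria as future work.

We treat both difficulties together. Our games have unit additive noise, bounded Lipschitz coefficients, a compact convex action set, a cost that is strongly convex in the action, and initial states of size $O(\sqrt d)$. The class $\Phi$ consists of $1$-Lipschitz functions and has Rademacher complexity of order $An^{-\kappa}$. See Assumptions~\ref{as:phi} and \ref{as:coef}. Fix $\eta\in(0,1)$ and put
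\begin{equation}\label{eq:r}
r_n=A^2d^5\,n^{-2\kappa+\eta}.
\end{equation}
We prove the following, with constants independent of $n$ and $d$.
\begin{enumerate}
\item For any strategy profile, the average gain from a unilateral deviation is comparable, up to $O(r_n)$, to the average error in the optimality condition of a player who has no influence on the others (Theorem~\ref{thm:gap}).
\item The empirical measure flow of any closed-loop $\varepsilon$-Nash equilibrium is within mean-square distance $O(\varepsilon+r_n)$ of the mean-field best response to it (Theorem~\ref{thm:limit}). This is a quantitative counterpart of Lacker's theorem.
\item Any weak mean-field equilibrium gives an $O(r_n)$-Nash equilibrium, when its randomness is available to the players as a public signal (Theorem~\ref{thm:converse}). For $\kappa=1/2$ this is, up to the factor $d^5n^\eta$, the square of the rate in \cite{HMC,HHL}.
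\item In items 2 and 3 the exponent $2\kappa$ is optimal, both for the metrics of \cite{HHL} and for the $1$-Wasserstein metric with $d\ge3$ (Proposition~\ref{prop:sharp}).
\end{enumerate}
Item 2 bounds the error in the fixed-point equation. A rate for the distance to the set of exact equilibria also requires stability of that equation; see Remark~\ref{rem:short}. Our assumptions and those of \cite[Section 5]{HHL} do not contain each other. We need nondegenerate noise and bounded coefficients, but no convexity in the state.

The proof feeds the empirical flow into a stochastic Hamilton--Jacobi--Bellman (HJB) equation, of the kind studied in \cite{Pe,CDLL}. The solution may depend on the whole history of all players. Nevertheless it stays in a deterministic class of small Gaussian width (Section~\ref{sec:width}). The effect of the opponents' reactions is an average of $n$ orthogonal martingales indexed by this class, and we bound it by chaining (Section~\ref{sec:particles}). Averaging Girsanov densities over the deviating player is an idea of Lacker \cite{La}. The principle that few players can be pivotal goes back to \cite{FLP,AS}. A pathwise Fokker--Planck flow that follows the empirical measure is also used in \cite{Mu}.

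\medskip
{\bf\noindent Notations.}
We write $|\cdot|$ for the Euclidean norm, $\BB_R$ for the closed centered ball of radius $R$, and $\mu(f)=\int f\ud\mu$. The set $\mc P^1(\RR^d)$ consists of the probability measures with a finite first moment, and $\dS=\min\{\dF,1\}$. For a function $f$ on $\RR^d$, $\|f\|_\infty$ is its supremum norm and $[f]=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^{1/2}$. For a random variable, $\|\cdot\|_p$ is the norm of $L^p(\PP)$, $p<\infty$. Throughout, $n\ge2$. The constants $C,c>0$ depend only on $\eta$ and on the numbers $K,T$ below.

\section{The Game and the Mean-Field Best Response}

\begin{assu}[function class]\label{as:phi}
Every $f\in\Phi$ is $1$-Lipschitz with $f(0)=0$. There are $A\ge1$ and $\kappa\in(0,1/2]$ such that, for all $k\ge1$ and $x^1,\dots,x^k\in\RR^d$,
\[
\frac1k\,\EE\sup_{f\in\Phi}\Bigl|\sum_{j=1}^k\xi_jf(x^j)\Bigr|\le Ak^{-\kappa}\Bigl(1+\max_j|x^j|\Bigr),
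\]
where the $\xi_j$ are independent uniform signs.
\end{assu}

\begin{rem}
After subtracting $f(0)$ and rescaling, every class satisfying \cite[Assumption 2.2]{HHL} satisfies Assumption~\ref{as:phi} with $\kappa=1/2$. Examples are the unit balls of the Barron space and of the reproducing kernel Hilbert spaces considered there. For $d\ge3$, the class of all $1$-Lipschitz functions vanishing at $0$ satisfies it with $\kappa=1/d$ and $A=A(d)$, and gives the $1$-Wasserstein metric $\mc W_1$. We may assume $\Phi=-\Phi$.
\end{rem}

\begin{assu}[coefficients]\label{as:coef}
Let $K\ge1$ and $T>0$. The action set $U\subset\BB_K$ is nonempty, compact and convex. The drift $b(t,x,\mu)\in\RR^d$, the running cost $L(t,x,\mu,a)$ and the terminal cost $G(x,\mu)$ are Borel functions of $t\in[0,T]$, $x\in\RR^d$, $\mu\in\mc P^1(\RR^d)$ and $a\in U$. Moreover:
\begin{enumerate}
\item[(a)] $L$ is continuously differentiable and $K^{-1}$-strongly convex in $a$;
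\item[(b)] $b$, $L$, $\nabla_aL$ and $G$ are bounded by $K$, and are $K$-Lipschitz in $(x,\mu)$ for the distance $|x-x'|+\dF(\mu,\mu')$.
\end{enumerate}
\end{assu}

Both assumptions hold for the rest of the paper.

\subsection{The $n$-Player Game}\label{sec:game}

We use the weak formulation. Let $(\Omega,\mc F,\FF,\PP_0)$ be a filtered space satisfying the usual conditions. It carries adapted processes $X^1,\dots,X^n$ with $|X_0^i|\le K\sqrt d$, such that $(X^i-X^i_0)_{i\le n}$ is an $nd$-dimensional $\FF$-Brownian motion. A \emph{strategy} is a $U$-valued progressively measurable process. For a profile $\alpha=(\alpha^1,\dots,\alpha^n)$, Girsanov's theorem gives a measure $\PP^\alpha$ under which
\[
\ud X^i_t=\bigl(b(t,X^i_t,\emp_t)+\alpha^i_t\bigr)\ud t+\ud W^i_t,\qquad \emp_t=\avg\delta_{X^i_t},
\]
where $(W^i)_{i\le n}$ is an $\FF$-Brownian motion. Player $i$ pays
\[
J^i(\alpha)=\EE^{\alpha}\Bigl[\int_0^TL(t,X^i_t,\emp_t,\alpha^i_t)\ud t+G(X^i_T,\emp_T)\Bigr].
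\]
When $\FF$ is generated by the states, the strategies are the closed-loop strategies with memory. A larger $\FF$ allows public signals. The \emph{average Nash gap} is
\[
\mc E(\alpha)=\avg\Bigl(J^i(\alpha)-\inf_{\beta}J^i(\beta,\alpha^{-i})\Bigr),
\]
where $(\beta,\alpha^{-i})$ is the profile with $\alpha^i$ replaced by $\beta$. The profile is an \emph{$\varepsilon$-Nash equilibrium} if each of the $n$ differences is at most $\varepsilon$.

\subsection{The Best Response to a Random Flow}

Define the Hamiltonian and the \emph{excess} of an action by
\begin{align*}
H(t,x,p,\mu)&=\min_{a\in U}\bigl\{(b(t,x,\mu)+a)\cdot p+L(t,x,\mu,a)\bigr\},\\
e(t,x,p,\mu,a)&=(b(t,x,\mu)+a)\cdot p+L(t,x,\mu,a)-H(t,x,p,\mu)\ge0.
\end{align*}
Let $\hat a(t,x,p,\mu)$ be the unique minimizer. We have $|H|\le K+2K|p|$, and $H$ is $2K$-Lipschitz in $p$. For $|p|,|p'|\le C$, the functions $H$ and $\hat a$ are $C$-Lipschitz in $(x,p,\mu)$, with $\dS$ as the distance on measures. In the same range,
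\begin{equation}\label{eq:excess}
|a-\hat a(t,x,p,\mu)|^2\le 2Ke(t,x,p,\mu,a),\qquad
e\bigl(t,x,p,\mu,\hat a(t,x,p',\mu')\bigr)\le C\bigl(|p-p'|+\dS(\mu,\mu')\bigr)^2.
\end{equation}
The first inequality is strong convexity. For the second, note that if $a$ minimizes $\psi$ and $a'$ minimizes $\psi'$, then $\psi(a')-\psi(a)\le\mathrm{Lip}(\psi-\psi')|a-a'|$.

Let $P_\tau f(x)=\EE f(x+\sqrt\tau Z)$, with $Z$ standard Gaussian. We use four bounds whose constants do not depend on $d$:
\begin{equation}\label{eq:heat}
\begin{gathered}
|\nabla P_\tau f|^2\le\tau^{-1}P_\tau (f^2),\qquad \|\nabla P_\tau f\|_\infty\le\mathrm{Lip}(f),\\
\|\nabla P_\tau f\|_\infty\le\tau^{-1/4}[f],\qquad [\nabla P_\tau f]\le C\tau^{-1/4}\|\nabla P_{\tau/2}f\|_\infty.
\end{gathered}
\end{equation}
For a unit vector $v$ we have $v\cdot\nabla P_\tau f(x)=\tau^{-1/2}\EE[f(x+\sqrt\tau Z)\,v\cdot Z]$, which gives the first bound. The second is immediate. For the third, subtract $f(x+\sqrt\tau(Z-(v\cdot Z)v))$ inside the expectation. The fourth follows from the first, applied to $v\cdot\nabla P_{\tau/2}f$, and from $[g]^2\le2\|g\|_\infty\mathrm{Lip}(g)$.

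We also use a singular Gronwall lemma. Let $j\in\{0,1\}$. Splitting the integral at its midpoint gives, for $\lambda\ge1$,
\begin{equation}\label{eq:kernel}
\int_t^T\frac{\exp(\lambda(T-s))}{(T-s)^{j/2}\sqrt{s-t}}\ud s\le\frac{C}{\sqrt\lambda}\,\frac{\exp(\lambda(T-t))}{(T-t)^{j/2}}.
\end{equation}
Take $\lambda$ large. For nonnegative functions $y^k$ with $y^0=0$, induction on $k$ then shows
\begin{equation}\label{eq:gronwall}
y^{k+1}(t)\le\frac{M}{(T-t)^{j/2}}+C\int_t^T\frac{y^k(s)}{\sqrt{s-t}}\ud s\quad\text{for all }k,t
\quad\Longrightarrow\quad \sup_ky^k(t)\le\frac{CM}{(T-t)^{j/2}}.
\end{equation}
The same conclusion holds for one bounded function $y$ appearing on both sides.

\begin{defn}[best response]\label{def:br}
Fix a filtered probability space. A \emph{flow} is a progressively measurable process $\mu=(\mu_t)_{t\le T}$ with values in $\mc P^1(\RR^d)$. Its \emph{value gradient} $w^\mu$ is the bounded solution of
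\begin{equation}\label{eq:hjb}
w^\mu_t=\EE\Bigl[\nabla P_{T-t}G(\cdot,\mu_T)+\int_t^T\nabla P_{s-t}Q^\mu_s\ud s\Bigm|\mc F_t\Bigr],\qquad Q^\mu_s(x)=H(s,x,w^\mu_s(x),\mu_s).
\end{equation}
Put
\[
\hat\alpha^\mu_t(x)=\hat a(t,x,w^\mu_t(x),\mu_t),\qquad
\hat b^\mu_t(x)=b(t,x,\mu_t)+\hat\alpha^\mu_t(x),\qquad
e^\mu_t(x,a)=e(t,x,w^\mu_t(x),\mu_t,a).
\]
For each frozen $\omega$, let $(\mc T\mu)_t$ be the time-$t$ law of the weak solution of $\ud Y_t=\hat b^\mu_t(Y_t)\ud t+\ud B_t$ with $Y_0\sim\mu_0$. We call $\mc T\mu$ the \emph{best response} to $\mu$. A \emph{weak mean-field equilibrium} is a flow with $\mc T\mu=\mu$.
\end{defn}

Equation \eqref{eq:hjb} is the gradient of the stochastic HJB equation in mild form. Deterministic fixed points of $\mc T$ are the usual mean-field equilibria. Random ones are weak equilibria as in \cite{La}, with the common filtration kept as part of the data.

To explain the name, call a \emph{representative player} facing $\mu$ any solution of
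\[
\ud Y_t=(b(t,Y_t,\mu_t)+a_t)\ud t+\ud B_t
\]
in an enlarged filtration $(\mc G_t)$, where $a$ is $U$-valued and $Y_0$ has conditional law $\mu_0$ given $\mc F_T$. We require that $B$ is a Brownian motion for $(\mc G_t\vee\mc F_T)$, and that $\mc G_t$ and $\mc F_T$ are conditionally independent given $\mc F_t$. So this player neither affects nor foresees the environment. Her cost is $\EE[\int_0^TL(t,Y_t,\mu_t,a_t)\ud t+G(Y_T,\mu_T)]$.

\begin{lem}\label{lem:hjb}
Let $\mu,\mu'$ be flows.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:hjb} has a unique bounded solution, which is the uniform limit of the Picard iterates started at $0$. Each of $w^\mu_t$, $Q^\mu_t$, $\hat b^\mu_t$ is bounded by $C$ and has seminorm $[\,\cdot\,]\le C(T-t)^{-1/4}$.
\item[(b)] If $\delta=\sup_t\EE\dS^2(\mu_t,\mu'_t)$, then $\EE\|w^\mu_t-w^{\mu'}_t\|_\infty^2\le C\delta/(T-t)$, and
\[
\EE\int_0^T\sup_xe^\mu_t\bigl(x,\hat\alpha^{\mu'}_t(x)\bigr)\ud t\le C(\delta+n^{-1})\log n.
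\]
\item[(c)] The cost of a representative player facing $\mu$ equals the optimal cost plus $\EE\int_0^Te^\mu_t(Y_t,a_t)\ud t$. In particular, the feedback $\hat\alpha^\mu$ is optimal.
\end{enumerate}
\end{lem}

\begin{proof}
For claim (a), the iterates are bounded by $C$, by \eqref{eq:heat} and \eqref{eq:gronwall} with $j=0$. By \eqref{eq:kernel}, the iteration is a contraction for the norm $\sup_t\exp(-\lambda(T-t))\|w_t\|_{L^\infty(\Omega\times\RR^d)}$ when $\lambda$ is large. The last bound in \eqref{eq:heat} gives, for the iterates and their limit,
\[
[w_t]\le C(T-t)^{-1/4}+C\int_t^T(s-t)^{-3/4}\ud s .
\]
For $t<T$, the functions being averaged therefore lie in a compact convex subset of $C(\RR^d;\RR^d)$. We take the conditional expectations as optional projections in that space. The bounds on $Q^\mu$ and $\hat b^\mu$ follow from the Lipschitz continuity of $H$, $b$ and $\hat a$.

For claim (b), let $y(t)=(\EE\|w^\mu_t-w^{\mu'}_t\|_\infty^2)^{1/2}$. This bounded function satisfies the hypothesis of \eqref{eq:gronwall} with $j=1$ and $M=C\sqrt\delta$, which gives the first estimate. By \eqref{eq:excess}, the left side of the second estimate is at most
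\[
C\int_0^T\min\{1,\delta/(T-t)\}\ud t\le C\delta\,(1+\log(1/\delta))\le C(\delta+n^{-1})\log n .
\]

For claim (c), let $\beta_t$ be the drift of $Y$. For bounded continuous $f$, It\^o's formula gives
\begin{equation}\label{eq:ito}
f(Y_s)-P_sf(Y_0)-\int_0^s\beta_t\cdot\nabla P_{s-t}f(Y_t)\ud t=\int_0^s\nabla P_{s-t}f(Y_t)\cdot\ud B_t .
\end{equation}
Conditionally on $\mc F_T$, apply this to $G(\cdot,\mu_T)$ at time $T$ and to $Q^\mu_s$ at time $s$. Integrate in $s$, take expectations and use \eqref{eq:hjb}. We obtain
\[
\EE\Bigl[G(Y_T,\mu_T)+\int_0^T\bigl(Q^\mu_t(Y_t)-\beta_t\cdot w^\mu_t(Y_t)\bigr)\ud t\Bigr]
=\EE\,\mu_0\Bigl(P_TG(\cdot,\mu_T)+\int_0^TP_sQ^\mu_s\ud s\Bigr).
\]
The right side does not depend on the control. The integrand on the left is $L(t,Y_t,\mu_t,a_t)-e^\mu_t(Y_t,a_t)$, and the excess vanishes for the feedback $\hat\alpha^\mu$.
\end{proof}

\section{The Complexity of Value Functions}\label{sec:width}

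In this section and the next, $d\le n$. Set
\begin{equation}\label{eq:param}
\ell=\log(2n),\qquad R=C_0\sqrt{d\ell},\qquad \rho=ARn^{-\kappa},\qquad \gamma_0=d\ell^2\rho\sqrt n,\qquad \sigma=d^2\ell^{9/2}\rho .
\end{equation}
The constant $C_0=C_0(K,T)\ge1$ is fixed in \eqref{eq:tails}. Note that $R\le\rho\sqrt n\le\gamma_0$, $R\le Cn$ and $\sigma^2\ell\le Cr_n$. Let $\mc M$ be the set of empirical measures of $n$ points of $\BB_R$.

\subsection{Gaussian Width}

\begin{defn}[width]
For a bounded random continuous function $f:\RR^d\to\RR^m$, set
\[
\gamma(f)=\sup\ \EE_g\Bigl[\operatorname*{ess\,sup}_{\omega}\sum_jc_j\,g_j\cdot f(\omega,x_j)\Bigr].
\]
Here the $g_j$ are independent standard Gaussian vectors in $\RR^m$. The supremum is over finitely many points $x_j\in\RR^d$ and weights with $\sum_jc_j^2\le1$.
\end{defn}

The essential supremum is a supremum over the support $\mc S_f$ of the law of $f$, for the topology of locally uniform convergence. So $\gamma(f)$ measures the size of a deterministic class containing $f$ almost surely. Rational points and weights suffice, so $s\mapsto\gamma(f_s)$ is measurable for a measurable family.

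We use the Sudakov--Fernique inequality (see \cite{BLM}): if two centered Gaussian processes satisfy $\EE(X_u-X_v)^2\le\EE(Y_u-Y_v)^2$ for all $u,v$, then $\EE\sup X\le\EE\sup Y$.

\begin{lem}\label{lem:width}
\begin{enumerate}
\item[(a)] The width is subadditive, $\gamma(\int f_s\ud s)\le\int\gamma(f_s)\ud s$, and $\gamma(\EE[f|\mc G])\le\gamma(f)$ for every sub-$\sigma$-field $\mc G$. It is lower semicontinuous under convergence in $L^\infty(\Omega\times\RR^d)$.
\item[(b)] For scalar $f$ and $\tau>0$, $\gamma(\nabla P_\tau f)\le\gamma(f)/\sqrt\tau$.
\item[(c)] Let $w$ be a bounded random continuous function and $\mu$ a random element of $\mc M$. Let $\psi(x,p,\mu)$ be bounded and continuous, with values in a Euclidean space, for $p$ in a closed ball containing the values of $w$. Suppose that
\[
|\psi(x,p,\mu)-\psi(x,p',\mu')|\le C\bigl(|p-p'|+\dS(\mu,\mu')\bigr).
\]
Then $\gamma\bigl(\psi(\cdot,w(\cdot),\mu)\bigr)\le C(\gamma(w)+\gamma_0)$.
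\end{enumerate}
\end{lem}

\begin{proof}
Claim (a) follows from the corresponding properties of the essential supremum, for fixed $x_j$, $c_j$ and $g_j$.

For claim (b), fix the points and weights and a finite subset of $\mc S_f$. The measure $\nu=\sum_jc_j^2\mc N(x_j,\tau I)$ has mass at most one. By \eqref{eq:heat}, any two functions $f',f''$ in the subset satisfy
\[
\sum_jc_j^2|\nabla P_\tau(f'-f'')(x_j)|^2\le\frac1\tau\int(f'-f'')^2\ud\nu .
\]
By Carath\'eodory's theorem, some finitely supported measure $\sum_k\tilde c_k^2\delta_{y_k}$ has the same mass as $\nu$ and gives the same values to these finitely many integrals. Apply Sudakov--Fernique with the comparison process $\tau^{-1/2}\sum_k\tilde c_kg_kf'(y_k)$. Then take the supremum over finite subsets.

For claim (c), we first cover $\mc M$. Sample $k\le n$ points independently from $\mu\in\mc M$. By symmetrization and Assumption~\ref{as:phi}, their empirical measure is at expected distance at most $4ARk^{-\kappa}\le4\rho\sqrt{n/k}$ from $\mu$. So, for $h\in(0,1]$, $\mu$ is within $h/2$ of an empirical measure of $\min\{n,\lceil64n\rho^2/h^2\rceil\}$ points. Round these points to an $h/2$-net of $\BB_R$. This covers $\mc M$ by $N(h)$ balls of $\dF$-radius $h$, where
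\[
\log N(h)\le\min\{n,\,1+64n\rho^2/h^2\}\;d\log(1+4R/h).
\]
Let $\pi_k(\mu)$ be the center of a ball containing $\mu$ in the cover with $h=2^{-k}$. Define
\[
Y_\mu=4\sum_{k\ge2}2^{-k}g_{k,\pi_k(\mu)},
\]
with independent standard Gaussians indexed by the levels and centers. If $2^{1-k}<\dS(\mu,\mu')\le2^{2-k}$, then $\pi_k(\mu)\ne\pi_k(\mu')$. Hence $\EE(Y_\mu-Y_{\mu'})^2\ge\dS^2(\mu,\mu')$. Moreover,
\[
\EE\sup_{\mu\in\mc M}Y_\mu\le C\sum_{k\ge2}2^{-k}\sqrt{\log N(2^{-k})}\le C\sqrt d\,\ell^{3/2}\rho\sqrt n\le C\gamma_0 .
\]
On $\mc S_w\times\mc M$, the increments of $\sum_jc_jg_j\cdot\psi(x_j,w(x_j),\mu)$ are dominated by those of $C(\sum_jc_jg'_j\cdot w(x_j)+Y_\mu)$, where the $g'_j$ are standard Gaussian vectors independent of $Y$. Sudakov--Fernique completes the proof.
\end{proof}

\begin{prop}\label{prop:width}
If the flow $\mu$ takes its values in $\mc M$, then, for any filtration,
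\[
\gamma\bigl(G(\cdot,\mu_T)\bigr)\le C\gamma_0,\qquad
\gamma(w^\mu_t)+\gamma(Q^\mu_t)+\gamma(\hat b^\mu_t)\le\frac{C\gamma_0}{\sqrt{T-t}}\quad(t<T).
\]
\end{prop}

\begin{proof}
The first bound is Lemma~\ref{lem:width}(c). By the three parts of that lemma, the Picard iterates for \eqref{eq:hjb} satisfy
\[
\gamma(w^{k+1}_t)\le\frac{C\gamma_0}{\sqrt{T-t}}+C\int_t^T\frac{\gamma_0+\gamma(w^k_s)}{\sqrt{s-t}}\ud s .
\]
Apply \eqref{eq:gronwall} with $j=1$ and let $k\to\infty$. This bounds $\gamma(w^\mu_t)$. Lemma~\ref{lem:width}(c) then bounds the other two terms.
\end{proof}

\subsection{Uniform Covering Numbers}

A class $\mc S$ \emph{$h$-shatters} the points $x_1,\dots,x_k$ if there are levels $y_j$ with the following property. For every $\xi\in\{\pm1\}^k$, some $f\in\mc S$ satisfies $\xi_j(f(x_j)-y_j)\ge h$ for all $j$. Let $\mathrm{fat}(\mc S,h)$ be the largest such $k$.

We use a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}. For $0<h\le M$, a class $\mc S$ of $[-M,M]$-valued functions on $m$ points has an $h$-net in the supremum norm whose cardinality $N$ satisfies
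\[
\log N\le C\bigl(1+\mathrm{fat}(\mc S,ch)\bigr)\log^2(2mM/h).
\]

\begin{lem}\label{lem:cover}
\begin{enumerate}
\item[(a)] Let $f$ be a scalar random function with $\|f\|_\infty\le M$ and $[f]\le\Lambda$, where $1\le M\le\Lambda$. For $h\ge1/(2n)$, the class $\mc S_f$ has an $h$-net in $L^\infty(\BB_{3R})$ of log-cardinality at most $C(1+\gamma(f)^2/h^2)\,d^2\log^2(2n\Lambda)$.
\item[(b)] Let $\Pi$ be the Euclidean projection onto $\BB_R$. The class $\{f\circ\Pi:f\in\Phi\}$ contains a finite $C\rho$-net $\Phi'$ for $\|\cdot\|_\infty$, such that $\gamma(\varphi)\le C\gamma_0$ for every random element $\varphi$ of $\Phi'$.
\end{enumerate}
\end{lem}

\begin{proof}
For claim (a), it suffices to approximate within $h/2$ on an $(h/4\Lambda)^2$-net of $\BB_{3R}$. This net has $m$ points with $\log m\le Cd\log(2n\Lambda)$. If $k$ points are $h$-shattered, the weights $c_j=k^{-1/2}$ give $\gamma(f)\ge h\sqrt{2k/\pi}$. Now apply the theorem above.

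For claim (b), suppose that $\Phi$ $h$-shatters $k$ points of $\BB_R$. Assumption~\ref{as:phi} gives $h\le2\rho(n/k)^\kappa$. If $h>2\rho$, then $k<n$, and hence $k\le4n\rho^2/h^2$. By the argument for (a), for $h\ge C\rho$ the class has an $h$-net of log-cardinality at most $C(1+n\rho^2/h^2)d^2\ell^2$. Let $\Phi'$ be such a net at scale $C\rho$.

The Gaussian processes in the definition of $\gamma$ have $L^2$ increments bounded by the supremum norm. Dudley's entropy bound (see \cite{BLM}) therefore gives
\[
\gamma(\varphi)\le Cd\ell\int_0^{2R}\Bigl(1+\frac{\rho\sqrt n}{\max\{h,\rho\}}\Bigr)\ud h\le C\gamma_0. \qedhere
\]
\end{proof}

\section{Convergence Analysis for Controlled Particles}\label{sec:particles}

Consider any system
\[
\ud X^i_t=b^i_t\ud t+\ud W^i_t,\qquad |b^i_t|\le2K,\qquad |X^i_0|\le K\sqrt d,\qquad 1\le i\le n,
\]
where $(W^i)_{i\le n}$ is an $\FF$-Brownian motion and the $b^i$ are progressively measurable. Let $\emp_t$ be its empirical measure. Let $\Omega_R$ be the event that all particles stay in $\BB_R$ up to time $T$. By Gaussian concentration we can fix $C_0$ so that, for every such system,
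\begin{equation}\label{eq:tails}
\PP(\Omega_R^c)\le n^{-20},\qquad \EE(|X^i_t|-R)_+^2\le n^{-20},\qquad \sup_{0<\tau\le T}\tau^{-1}\PP(|W^1_\tau|>R)\le n^{-20}.
\end{equation}

\subsection{A Maximal Inequality}

Let $\theta^i_t=\theta^i_0+\int_0^t\zeta^i_s\cdot\ud W^i_s$ be scalar martingales, and put
\[
V^2=\avg\Bigl(\sup_{t\le T}|\theta^i_t|^2+\int_0^T|\zeta^i_t|^2\ud t\Bigr).
\]
Assume $\|V\|_4\le C$. For a bounded function $f$ with $[f]<\infty$, define
\begin{equation}\label{eq:xi}
\Xi_s(f)=\avg\Bigl(\theta^i_sf(X^i_s)-\theta^i_0P_sf(X^i_0)-\int_0^s(\theta^i_tb^i_t+\zeta^i_t)\cdot\nabla P_{s-t}f(X^i_t)\ud t\Bigr).
\end{equation}
This expression contains no stochastic integral. It therefore makes sense for random $f$, even if $f$ depends on the future.

\begin{prop}\label{prop:max}
\begin{enumerate}
\item[(a)] Let $f$ be a random function with $\|f\|_\infty\le M$ and $[f]\le\Lambda$, where $1\le M\le\Lambda$. Then, for $s\le T$,
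\[
\|\Xi_s(f)\|_2\le C\|V\|_2\,\frac{(\gamma(f)+M)\,d\log^{5/2}(2n\Lambda)}{\sqrt n}+C\Lambda n^{-5}.
\]
\item[(b)] Let $t\le T$. Suppose that the random function $g$ and the measurable family $(f_s)_{s<t}$ satisfy
\begin{gather*}
\|g\|_\infty+[g]\le CR,\qquad \gamma(g)\le C\gamma_0,\\
\|f_s\|_\infty\le C,\qquad [f_s]\le C(t-s)^{-1/4},\qquad \gamma(f_s)\le C\gamma_0(t-s)^{-1/2}.
\end{gather*}
Then $\bigl\|\Xi_t(g)+\int_0^t\Xi_s(f_s)\ud s\bigr\|_2\le C\sigma\|V\|_2+Cn^{-2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Claim (b) follows from claim (a), \eqref{eq:param} and Minkowski's inequality, because the singularities at $s=t$ are integrable. We prove (a), writing $\ell'=\log(2n\Lambda)$.

\medskip
\noindent\textbf{Step 1: Finitely many functions.}
Let $\|f\|_*^2=\|f\|_\infty^2+\int_0^T\|\nabla P_\tau f\|_\infty^2\ud\tau$. Suppose that $\|f\|_\infty\le Ch$ and $[f]\le C\Lambda$, with $h\ge1/(2n)$. Split the integral at $\tau=(h/\Lambda)^4$ and use \eqref{eq:heat}. This gives
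\begin{equation}\label{eq:star}
\|f\|_*\le Ch\sqrt{\ell'}.
\end{equation}
By the Cauchy--Schwarz inequality we have, pathwise and for all $f$,
\begin{equation}\label{eq:path}
|\Xi_s(f)|\le CV\|f\|_* .
\end{equation}
For deterministic $f$, It\^o's formula gives
\[
\Xi_s(f)=\avg\int_0^s\bigl(\theta^i_t\nabla P_{s-t}f(X^i_t)+P_{s-t}f(X^i_t)\,\zeta^i_t\bigr)\cdot\ud W^i_t .
\]
This is the terminal value of a continuous martingale with quadratic variation at most $2V^2\|f\|_*^2/n$.

Any continuous martingales $M^1,\dots,M^N$ started at $0$ satisfy
\begin{equation}\label{eq:bdg}
\bigl\|\max_k|M^k_s|\bigr\|_2\le C\sqrt{\log(2N)}\,\bigl\|\max_k\langle M^k\rangle_s^{1/2}\bigr\|_2 .
\end{equation}
To see this, let $p=\max\{4,\log N\}$. The Burkholder--Davis--Gundy inequality holds in $L^p$ with constant $C\sqrt p$ \cite{CK}. So for every bounded stopping time $\tau$,
\[
\EE\max_k|M^k_\tau|^p\le N(C\sqrt p)^p\,\EE\max_k\langle M^k\rangle_\tau^{p/2}.
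\]
Lenglart's inequality \cite[Proposition IV.4.7]{RY} transfers such a domination to moments of order $q\in(0,1)$, with the factor $(2-q)/(1-q)$. Taking $q=2/p$ gives \eqref{eq:bdg}.

\medskip
\noindent\textbf{Step 2: Chaining.}
Let $\chi:\RR^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $\BB_{2R}$ and to $0$ outside $\BB_{3R}$. Put $h_k=2^{-k}M$. Let $J$ be the first index with $h_J\le1/n$, so $J\le C\ell'$. By Lemma~\ref{lem:cover}(a), there are $h_k$-nets $\mc N_k\subset\chi\mc S_f$ for $\|\cdot\|_\infty$ with
\[
\log|\mc N_k|\le C(1+\gamma(f)^2/h_k^2)(d\ell')^2,\qquad 1\le k\le J.
\]
Let $f^k$ be a point of $\mc N_k$ nearest to $\chi f$, and let $f^0=0$. The difference $f^k-f^{k-1}$ belongs to a deterministic set whose log-cardinality obeys the same bound. By \eqref{eq:star}, the elements of this set satisfy $\|\cdot\|_*\le Ch_k\sqrt{\ell'}$. Step 1 gives
\[
\|\Xi_s(f^k-f^{k-1})\|_2\le C\|V\|_2\,n^{-1/2}(h_k+\gamma(f))\,d\,(\ell')^{3/2}.
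\]
By \eqref{eq:star} and \eqref{eq:path}, $\|\Xi_s(\chi f-f^J)\|_2\le C\|V\|_2\sqrt{\ell'}/n$. Summing over $k$ bounds $\|\Xi_s(\chi f)\|_2$ by the first term in (a).

\medskip
\noindent\textbf{Step 3: The cutoff.}
On $\Omega_R$, every particle stays at distance at least $R$ from the support of $(1-\chi)f$. By \eqref{eq:heat} and \eqref{eq:tails}, we have $|\Xi_s((1-\chi)f)|\le CVMn^{-10}$ on this event. On its complement, \eqref{eq:path} gives the bound $CV\Lambda$. Finally, $\|V1_{\Omega_R^c}\|_2\le\|V\|_4\,n^{-5}$.
\end{proof}

\subsection{Tracking the Empirical Measure}

\begin{prop}\label{prop:track}
Let $c_s(x)$ and $c'_s(x)$ be measurable random vector fields bounded by $2K$. Suppose that
\[
[c_s]\le C(T-s)^{-1/4},\qquad \gamma(c_s)\le C\gamma_0(T-s)^{-1/2}.
\]
For each frozen $\omega$, let $m_t$ be the time-$t$ law of $\ud Y_s=c'_s(Y_s)\ud s+\ud B_s$ with $Y_0\sim\emp_0$. Then, for $t\le T$,
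\[
\|\dF(\emp_t,m_t)\|_2\le C\sigma+C\,\Bigl\|\int_0^t\Bigl(\avg|b^i_s-c_s(X^i_s)|+\|c_s-c'_s\|_\infty\Bigr)\ud s\Bigr\|_2 .
\]
\end{prop}

\begin{proof}
Let $\varphi$ maximize $(\emp_t-m_t)(\varphi)$ over the finite set $\Phi'$ of Lemma~\ref{lem:cover}(b). For $f\in\Phi$ we have $|f(x)-f(\Pi x)|\le(|x|-R)_+$. So \eqref{eq:tails}, applied to the particles and to $Y$, gives
\begin{equation}\label{eq:reduce}
\|\dF(\emp_t,m_t)\|_2\le\|(\emp_t-m_t)(\varphi)\|_2+C\rho .
\end{equation}
For each $\omega$, solve the backward Kolmogorov equation in the form
\[
z_s=\nabla P_{t-s}\varphi+\int_s^t\nabla P_{u-s}f_u\ud u,\qquad f_u=c_u\cdot z_u .
\]
Since $\varphi$ is $1$-Lipschitz, the proof of Lemma~\ref{lem:hjb}(a) gives a solution with $\|z_s\|_\infty\le C$ and $[z_s]\le C(t-s)^{-1/4}$.

The inner product is Lipschitz on bounded sets, and the width of a pair of functions is at most the sum of their widths. By Lemma~\ref{lem:width}, the Picard iterates therefore satisfy
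\[
\gamma(z^{k+1}_s)\le\frac{C\gamma_0}{\sqrt{t-s}}+C\int_s^t\frac{\gamma_0(t-u)^{-1/2}+\gamma(z^k_u)}{\sqrt{u-s}}\ud u .
\]
By \eqref{eq:gronwall}, $\gamma(z_s)+\gamma(f_s)\le C\gamma_0(t-s)^{-1/2}$. Thus $g=\varphi$ and $(f_s)$ satisfy the hypotheses of Proposition~\ref{prop:max}(b).

Take $\theta^i\equiv1$ and $\zeta^i\equiv0$, so that $V=1$. Put $v=P_t\varphi+\int_0^tP_sf_s\ud s$. By \eqref{eq:xi} and Fubini's theorem,
\[
\Xi_t(\varphi)+\int_0^t\Xi_s(f_s)\ud s=\emp_t(\varphi)-\emp_0(v)+\avg\int_0^t\bigl(c_s(X^i_s)-b^i_s\bigr)\cdot z_s(X^i_s)\ud s .
\]
For frozen $\omega$, the same computation applied to \eqref{eq:ito} gives
\begin{equation}\label{eq:dual}
0=m_t(\varphi)-\emp_0(v)+\int_0^tm_s\bigl((c_s-c'_s)\cdot z_s\bigr)\ud s .
\end{equation}
Subtract the two identities. The claim follows from Proposition~\ref{prop:max}(b), the bound $\|z_s\|_\infty\le C$, and \eqref{eq:reduce}.
\end{proof}

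\section{Application to Mean-Field Games}

Fix a profile $\alpha$ in the game of Section~\ref{sec:game}. We work under $\PP=\PP^\alpha$ and apply Definition~\ref{def:br} to the flow $\emp$, in the full filtration $\FF$ of the game. Define
\[
\Gamma(\alpha)=\avg\EE\int_0^Te^{\emp}_t(X^i_t,\alpha^i_t)\ud t .
\]
This quantity vanishes exactly when every player uses the optimal feedback of a representative player facing $\emp$. Recall $r_n$ from \eqref{eq:r}.

\subsection{From Nash Equilibria to Mean-Field Equilibria}

\begin{thm}\label{thm:gap}
Under Assumptions~\ref{as:phi} and \ref{as:coef}, every strategy profile $\alpha$ satisfies
\[
\Gamma(\alpha)\le2\,\mc E(\alpha)+Cr_n,\qquad \mc E(\alpha)\le2\,\Gamma(\alpha)+Cr_n .
\]
\end{thm}

\begin{proof}
Both $\Gamma=\Gamma(\alpha)$ and $\mc E(\alpha)$ are at most $C$, and $r_n\ge d$ when $d>n$. So we may assume $d\le n$. Write $w,Q,e$ for the objects associated with $\emp$, and $b^i_t$ for the drift of $X^i$.

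\medskip
\noindent\textbf{Step 1: All deviations on one probability space.}
Choose a strategy $\beta^i$ for each player. Let $Z^i$ solve
\[
\ud Z^i_t=Z^i_t(\beta^i_t-\alpha^i_t)\cdot\ud W^i_t,\qquad Z^i_0=1 .
\]
Then $Z^i_T\PP$ is the law of the game when player $i$ alone switches to $\beta^i$. Since $|\beta^i-\alpha^i|\le2K$, all positive and negative moments of $Z^i_t$ are bounded independently of $n$ and $d$. Put
\[
\mathrm{Gain}=\avg\bigl(J^i(\alpha)-J^i(\beta^i,\alpha^{-i})\bigr),\qquad
\Gamma'=\avg\EE\int_0^TZ^i_t\,e_t(X^i_t,\beta^i_t)\ud t .
\]
In \eqref{eq:xi} take $\theta^i=Z^i-1$ and $\zeta^i=Z^i(\beta^i-\alpha^i)$. Then $\|V\|_4\le C$.

Choose $q\in(0,1)$ with $1-q^2=\eta/2$, and write $\hat\alpha^i_t=\hat\alpha^{\emp}_t(X^i_t)$. By \eqref{eq:excess}, H\"older's inequality and the bounds on the negative moments of $Z^i$,
\[
\avg\EE\int_0^T|\alpha^i_t-\hat\alpha^i_t|^2\ud t\le C\Gamma,\qquad
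\avg\EE\int_0^T|\beta^i_t-\hat\alpha^i_t|^2\ud t\le C(\Gamma')^q .
\]
Doob's inequality and a second use of H\"older's inequality give
\begin{equation}\label{eq:V}
\|V\|_2^2\le\frac Cn\sum_{i=1}^n\EE\int_0^T(Z^i_t)^2|\beta^i_t-\alpha^i_t|^2\ud t\le C(\Gamma+\Gamma')^{q^2}.
\end{equation}

\medskip
\noindent\textbf{Step 2: The effect of the opponents' reactions.}
Let $\tilde\mu_t=\frac1n\sum_i\delta_{\Pi X^i_t}\in\mc M$. Write $\tilde w,\tilde Q$ for the objects associated with $\tilde\mu$, and put $\tilde G=G(\cdot,\tilde\mu_T)$. Since $\tilde\mu=\emp$ on $\Omega_R$, Lemma~\ref{lem:hjb}(b) and \eqref{eq:tails} give
\begin{equation}\label{eq:tilde}
\EE\dS^2(\emp_t,\tilde\mu_t)\le n^{-20},\qquad \EE\|w_t-\tilde w_t\|_\infty^2\le\frac{Cn^{-20}}{T-t}.
\end{equation}
Define
\[
I=\EE\Bigl[\Xi_T(\tilde G)+\int_0^T\Xi_s(\tilde Q_s)\ud s\Bigr].
\]
By Lemma~\ref{lem:hjb}(a) and Proposition~\ref{prop:width}, Proposition~\ref{prop:max}(b) applies. Hence
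\begin{equation}\label{eq:I}
|I|\le C\sigma\|V\|_2+Cn^{-2}.
\end{equation}

We now compute $I$. We have $\theta^i_0=0$, and both $X^i_t$ and $\theta^i_tb^i_t+\zeta^i_t$ are $\mc F_t$-measurable. Fubini's theorem and \eqref{eq:hjb} therefore give
\[
I=\avg\EE\Bigl[\theta^i_T\tilde G(X^i_T)+\int_0^T\bigl(\theta^i_t\tilde Q_t(X^i_t)-(\theta^i_tb^i_t+\zeta^i_t)\cdot\tilde w_t(X^i_t)\bigr)\ud t\Bigr].
\]
By \eqref{eq:tilde} and the Cauchy--Schwarz inequality, replacing $\tilde\mu$ by $\emp$ changes the right side by at most $Cn^{-10}$.

Suppress the arguments $(t,X^i_t,\emp_t)$. Then $\theta^ib^i+\zeta^i=Z^i(b+\beta^i)-(b+\alpha^i)$. Also $Q-(b+a)\cdot w=L(a)-e(a)$ for every $a\in U$. After the replacement, the integrand is thus
\[
Z^i\bigl(L(\beta^i)-e(\beta^i)\bigr)-\bigl(L(\alpha^i)-e(\alpha^i)\bigr).
\]
It follows that
\begin{equation}\label{eq:identity}
\bigl|I-(\Gamma-\Gamma'-\mathrm{Gain})\bigr|\le Cn^{-10}.
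\end{equation}

\medskip
\noindent\textbf{Step 3: Absorbing the error.}
Combine \eqref{eq:V}, \eqref{eq:I} and \eqref{eq:identity}, and use Young's inequality:
\[
|\mathrm{Gain}-\Gamma+\Gamma'|\le C\sigma(\Gamma+\Gamma')^{q^2/2}+Cn^{-2}
\le\tfrac12(\Gamma+\Gamma')+C\sigma^{2/(2-q^2)}+Cn^{-2}.
\]
We have $\sigma=C_0Ad^{5/2}\ell^5n^{-\kappa}$ and $2\kappa/(2-q^2)\ge2\kappa-\eta/2$. So the last two terms are at most $Cr_n$.

For $\beta^i=\hat\alpha^i$ we have $\Gamma'=0$ and $\mathrm{Gain}\le\mc E(\alpha)$. This proves the first inequality. For arbitrary $\beta^i$ we get $\mathrm{Gain}\le\frac32\Gamma+Cr_n$. Taking the supremum over $\beta^1,\dots,\beta^n$ proves the second.
\end{proof}

\begin{thm}\label{thm:limit}
Under Assumptions~\ref{as:phi} and \ref{as:coef}, let $\alpha$ be an $\varepsilon$-Nash equilibrium, or more generally a profile with $\mc E(\alpha)\le\varepsilon$. Let $m=\mc T\emp$.
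\begin{enumerate}
\item[(a)] The players follow the mean-field feedback, and $\emp$ is an approximate fixed point of $\mc T$:
\[
\avg\EE\int_0^T\bigl|\alpha^i_t-\hat\alpha^{\emp}_t(X^i_t)\bigr|^2\ud t+\sup_{t\le T}\EE\,\dF^2(\emp_t,m_t)\le C(\varepsilon+r_n).
\]
\item[(b)] Suppose also that $b$ does not depend on $\mu$. A representative player who faces $m$ and uses the feedback $\hat\alpha^{\emp}$ has conditional law exactly $m_t$ at each time $t$. Her cost is within $C(\varepsilon+r_n)\log n$ of the optimal cost.
\end{enumerate}
\end{thm}

\begin{proof}
For claim (a), the bound on the first term follows from Theorem~\ref{thm:gap} and \eqref{eq:excess}. The second term is at most $Cd$, since $\dF\le\mc W_1$. So we may assume $d\le n$.

Apply Proposition~\ref{prop:track} with $c=\hat b^{\tilde\mu}$ and $c'=\hat b^{\emp}$, where $\tilde\mu$ is the projected flow from the previous proof. Its hypotheses hold by Lemma~\ref{lem:hjb}(a) and Proposition~\ref{prop:width}. By \eqref{eq:tilde}, $\EE\|c_s-c'_s\|_\infty^2\le Cn^{-20}/(T-s)$. Moreover, $b^i_s-c'_s(X^i_s)=\alpha^i_s-\hat\alpha^{\emp}_s(X^i_s)$. Hence
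\[
\|\dF(\emp_t,m_t)\|_2\le C\sigma+C\sqrt{\varepsilon+r_n},
\]
and $\sigma^2\le Cr_n$.

For claim (b), the conditional law is $m$ by the definition of $\mc T$. The bound on the cost follows from claim (a) and Lemma~\ref{lem:hjb}(b),(c), applied with $\mu=m$ and $\mu'=\emp$.
\end{proof}

\begin{rem}\label{rem:short}
A stability estimate for $\mc T$ turns Theorem~\ref{thm:limit} into a rate of convergence to an exact equilibrium. For example, let $T\le1$ and let $\mu,\mu'$ be flows with $\mu_0=\mu'_0$. The argument for \eqref{eq:dual} applies to every bounded $1$-Lipschitz $\varphi$, and gives
\[
\dF\bigl((\mc T\mu)_t,(\mc T\mu')_t\bigr)\le C\int_0^T\|\hat b^\mu_s-\hat b^{\mu'}_s\|_\infty\ud s .
\]
By Lemma~\ref{lem:hjb}(b), $\mc T$ is then $C(K)\sqrt T$-Lipschitz for the distance $\sup_t\|\dF\|_2$. So for $T\le T_0(K)$, any equilibrium $m^*$ on the same space with $m^*_0=\emp_0$ satisfies $\sup_t\EE\dF^2(\emp_t,m^*_t)\le C(\varepsilon+r_n)$.
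\end{rem}

\subsection{From Mean-Field Equilibria to Nash Equilibria}

Let $m$ be a flow on a filtered space $(\Omega',\FF',\PP')$, with $m_0$ deterministic and supported in $\BB_{K\sqrt d}$. Build the $n$-player game on the product of $\Omega'$ and the path space of the states. The initial states are independent with law $m_0$, and $\FF'$ is a public signal. If $m$ is deterministic, no signal is needed.

\begin{thm}\label{thm:converse}
Under Assumptions~\ref{as:phi} and \ref{as:coef}, let $\delta=\sup_t\EE\dF^2(m_t,(\mc T m)_t)$. The strategies $\alpha^i_t=\hat\alpha^m_t(X^i_t)$ form an $\varepsilon$-Nash equilibrium with $\varepsilon=C(\delta\log n+r_n)$, and
\[
\sup_{t\le T}\EE\,\dF^2(\emp_t,m_t)\le C(\delta+r_n).
\]
In particular, every weak mean-field equilibrium with such an initial law gives a $Cr_n$-Nash equilibrium.
\end{thm}

\begin{proof}
As before, the case $d>n$ is trivial. Given $\mc F'_T$, the Girsanov density of $\PP^\alpha$ is still a martingale. So the signal keeps its law, and $\EE[\,\cdot\,|\mc F_t]=\EE[\,\cdot\,|\mc F'_t]$ on $\mc F'_T$-measurable variables. Consequently $w^m$ is the same in the two filtrations.

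Freeze the signal. Then $\hat b^m$ is deterministic and has width zero. Let $m'$ be the flow of laws of the diffusion with drift $\hat b^m$ started from $\emp_0$. Apply Proposition~\ref{prop:track} with $c=c'=\hat b^m$, and then integrate over the signal. Since $|b^i_s-\hat b^m_s(X^i_s)|\le K\dF(\emp_s,m_s)$, we get
\[
\|\dF(\emp_t,m'_t)\|_2\le C\sigma+C\int_0^t\|\dF(\emp_s,m_s)\|_2\ud s .
\]

For a frozen signal, take $n$ independent diffusions with drift $\hat b^m$ started from $X^1_0,\dots,X^n_0$. Each has law $(\mc Tm)_t$ at time $t$. Consider the $\dF$-distance from their empirical measure to $(\mc Tm)_t$. Its mean is at most $C\rho$ by symmetrization, and its variance is at most $Cd/n$ by the Efron--Stein inequality, as in \cite[Theorem 2.7]{HHL}. The conditional expectation of this empirical measure given the initial states is $m'_t$. Jensen's inequality therefore gives $\|\dF(m'_t,(\mc Tm)_t)\|_2\le C\rho$.

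The triangle inequality and Gronwall's lemma now yield
\[
\sup_t\|\dF(\emp_t,m_t)\|_2\le C(\sigma+\sqrt\delta).
\]
By Lemma~\ref{lem:hjb}(b) with $\mu=\emp$ and $\mu'=m$,
\[
\Gamma(\alpha)\le C(\delta+\sigma^2+n^{-1})\log n\le C(\delta\log n+r_n).
\]
Theorem~\ref{thm:gap} gives the same bound for $\mc E(\alpha)$. By symmetry, the gap of each player equals $\mc E(\alpha)$.
\end{proof}

\subsection{Optimality of the Exponent}

\begin{prop}\label{prop:sharp}
Let $\Phi$ satisfy Assumption~\ref{as:phi}. Take $T=1$, $U=\BB_1$, $b=0$, $L=|a|^2/2$ and $X^i_0=0$. Let $m_t=\mc N(0,tI)$. Let $s_n$ be the expected $\dS$-distance between $m_1$ and the empirical measure of $n$ independent samples from it.
\begin{enumerate}
\item[(a)] If $G=0$, then $\alpha=0$ is an exact Nash equilibrium, and $\EE\dF^2(\emp_1,(\mc T\emp)_1)\ge s_n^2$.
\item[(b)] If $G(x,\mu)=\sin(x_1)\,\dS(\mu,m_1)$, then $m$ is a mean-field equilibrium with $\hat\alpha^m=0$. If $s_n\ge24\sqrt d/n$, the profile $\alpha=0$ has $\mc E(\alpha)\ge s_n^2/16$.
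\end{enumerate}
\end{prop}

\begin{proof}
In claim (a) the value gradient vanishes, so $\mc T\emp=m$. Jensen's inequality gives the bound.

In claim (b) we have $G(\cdot,m_1)=0$, so $w^m=0$ and $\mc Tm=m$. Let $Z$ be the terminal state of player $1$ under $\alpha=0$, and let $Z'$ be an independent copy. Let $S(x)$ be the value of $\dS(\emp_1,m_1)$ when that state is replaced by $x$. The random function $S$ is $n^{-1}$-Lipschitz and independent of $(Z,Z')$, and $\EE S(Z')=s_n$.

Let $v$ be the first coordinate vector and $\tau=s_n/4$. By using the constant action $-\tau v$, player $1$ gains
\begin{align*}
\EE\bigl[\sin(Z_1)S(Z)-\sin(Z_1-\tau)S(Z-\tau v)\bigr]-\frac{\tau^2}2
&\ge s_n\,\EE[\sin Z_1-\sin(Z_1-\tau)]-\frac{\tau(1+\EE|Z-Z'|)}n-\frac{\tau^2}2\\
&\ge\frac{\tau s_n}2-\frac{3\tau\sqrt d}n-\frac{\tau^2}2\ \ge\ \frac{s_n^2}{16}.
\end{align*}
We used $\EE[\sin Z_1-\sin(Z_1-\tau)]=\exp(-1/2)\sin\tau\ge\tau/2$. The same bound holds for every player.
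\end{proof}

Fix $d$ and $\Phi$. If $\Phi$ contains a nonconstant function, the central limit theorem gives $\liminf_n\sqrt n\,s_n>0$. For $\mc W_1$ we have $\liminf_nn^{1/d}s_n>0$ \cite{Du}. So the exponent $2\kappa$ in Theorems~\ref{thm:limit}(a) and \ref{thm:converse} cannot be increased for any metric of \cite{HHL}, nor for $\mc W_1$ with $d\ge3$.

\section{Conclusion}

For games with unit noise, bounded Lipschitz coefficients and strongly convex action costs, closed-loop Nash equilibria and approximate weak mean-field equilibria correspond to each other without any monotonicity. In both directions the error is the square of the sampling rate of the metric, up to the factor $d^5n^\eta$. The metrics of \cite{HHL} therefore remove the CoD from both directions. Under the Wasserstein metric it is present in both.

We have not optimized the factor $d^5n^\eta$. Unbounded actions and degenerate noise are not covered, because the proof needs moments of the Girsanov densities and the smoothing of the heat semigroup. It also remains to find which non-monotone games with a long horizon have a set of equilibria that is stable enough for the argument of Remark~\ref{rem:short}.

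\begin{thebibliography}{99}

\bibitem{AS} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, 92:318--342, 2000.

\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44:615--631, 1997.

\bibitem{AL} M.~Arnese and D.~Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CK} E.~Carlen and P.~Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 19:354--368, 1991.

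\bibitem{CD} R.~Carmona and F.~Delarue. Probabilistic analysis of mean-field games. \emph{SIAM J. Control Optim.}, 51:2705--2734, 2013.

\bibitem{CJR} M.~Cirant, J.~Jackson, and D.~F. Redaelli. A non-asymptotic approach to stochastic differential games with many players under semi-monotonicity. Preprint, 2025.

\bibitem{DLR} F.~Delarue, D.~Lacker, and K.~Ramanan. From the master equation to mean field game limit theory: large deviations and concentration of measure. \emph{Ann. Probab.}, 48:211--263, 2020.

\bibitem{Dj} M.~F. Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023.

\bibitem{Du} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79:46--71, 1998.

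\bibitem{HHL} J.~Han, R.~Hu, and J.~Long. A class of dimension-free metrics for the convergence of empirical measures. arXiv:2104.12036, 2021.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{La} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30:1693--1761, 2020.

\bibitem{LLF} D.~Lacker and L.~Le~Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.}, 33:2681--2733, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Mu} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

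\bibitem{Pe} S.~Peng. Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 30:284--304, 1992.

\bibitem{PT} D.~Possama\"{\i} and L.~Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean--Vlasov BSDEs. Preprint, 2021.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\end{thebibliography}

\end{document}
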